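# Doubly Robust Inference with Quota Samples

Claude

*Autonomous unpublished manuscript*

> A quota survey admits each volunteer unless one of the volunteer's groups is already full. Inclusions are then dependent, and the standard weighted and doubly robust estimators can be inconsistent even when volunteering follows the assumed logistic model. We restore valid inference by using the times at which the quotas close. If arrival times are independent with known distributions, these times give an exactly unbiased estimator of the population mean for every system of overlapping quotas of size at least three. Its variance, when finite, also has an unbiased estimator. With auxiliary totals from a reference survey, we obtain a root-$n$ consistent estimator and asymptotically valid confidence intervals under either of two models: logistic volunteering with arrivals in random order, or an outcome model with linear mean and variance. The asymptotic results require comparable arrival rates and quotas that are not too small, but allow as many as $n$ quotas. The usual normal interval is valid if there are at most $a\log_2 n$ quotas with $a<1/2$, or if there are $o(n)$ quotas and at most two apply to each unit. With three per unit and at most $\log_2 n$ in total, the normal approximation can fail, and weighting by the true inclusion probabilities can be inconsistent.
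>
> KEY WORDS  Calibration, dependent inclusion, design-based inference, marginal quotas, non-probability sample, variance estimation.

## 1. INTRODUCTION

Quota sampling has been used in market and opinion research since the 1930s, and it is common in surveys based on opt-in panels (Baker et al. 2013). The sponsor fixes the number of interviews for each age group, gender, region and so on. Volunteers are screened as they arrive, and anyone who belongs to a full group is turned away. The traditional objection is that this procedure supplies neither inclusion probabilities nor an estimator of sampling error.

Chen, Li and Wu (2020) developed a general method for non-probability samples. They estimate a logistic propensity score with the help of a reference probability sample, and combine it with an outcome model to obtain doubly robust estimators and variance estimators. Quota sampling is their first example of a method that has lacked a theoretical foundation. Their theory, however, assumes that units enter the sample independently, and quotas rule this out. Later work has addressed nonignorable participation (Liu, Yuan, Li and Wu 2024), neural network propensity scores (Dai et al. 2026) and efficiency (Morikawa and Kim 2026). To our knowledge, this literature does not cover sequential selection under overlapping quotas.

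Overlap is the main difficulty. When an age group closes, the regions begin to fill at different rates, and this changes which quota closes next. We show that a chain of such effects can turn ordinary sampling error into a change of constant order in the composition of the sample. The Horvitz–Thompson estimator is then inconsistent even if the true inclusion probabilities are known.

In this paper we weight each respondent according to the length of time for which that respondent would have been admitted in the realized survey. The only additional information required is the closing time of each quota. Our main result is an exponential identity for the limiting error and estimated variance. Under conditions on the arrival rates and on the sizes of the quotas, it holds for any pattern of overlap, whether or not the composition of the sample stabilizes. It leads to doubly robust confidence intervals with length of order $n^{-1/2}$. We also determine, within a factor of two, the largest number of quotas for which the normal approximation is guaranteed.

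Section 2 describes the setting and the failure of existing estimators. Section 3 presents the weights and the doubly robust estimator. Section 4 treats variance estimation and confidence intervals, and Section 5 discusses limitations. Regularity conditions and proofs are in the Appendix.

## 2. QUOTA SAMPLES AND PROPENSITY SCORES

### 2.1 Basic Setting and Closing Times

Let $\mathcal U=\{1,\dots,N\}$ be a finite population with auxiliary vectors $x_i$ and responses $y_i$. The parameter of interest is $\mu_y=N^{-1}\sum_i y_i$. Sums over $i$ run over $\mathcal U$ unless otherwise indicated.

Fieldwork takes place during $[0,1]$. Unit $i$ volunteers at time $T_i$, with $T_i=\infty$ if it never volunteers. We assume the following throughout.

**A1** The $T_i$ are independent. Each $F_i(t)=P(T_i\le t)$ is continuous on $[0,1]$, with $F_i(0)=0$ and $F_i(t)>0$ for $t>0$.

A *quota system* consists of fixed groups $Q_1,\dots,Q_L\subset\mathcal U$, which may overlap, and positive integers $n_1,\dots,n_L$. A volunteer is accepted if every group $Q_g$ containing it has fewer than $n_g$ previously accepted members. The accepted units form the sample $\mathcal S_A$, on which $(x_i,y_i)$ is observed.

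The *closing time* $t_g$ is the time at which $Q_g$ fills, with $t_g=1$ if it never does. Unit $i$ is eligible until
$$
\tau_i=\min\{t_g: i\in Q_g\},
$$
where an empty minimum is 1.

A reference probability sample $\mathcal S_B$, with survey weights $d_i^B$, provides the estimator $\hat X=\sum_{i\in\mathcal S_B}d_i^Bx_i$ of $X=\sum_i x_i$. It need not record the variables that define the quotas. We consider two working models.

**Model $q$.** The $y_i$ are fixed and uniformly bounded, and $F_i(t)=t\,\pi(x_i,\theta_0)$, where $\pi(x,\theta)=\{1+\exp(-x^\top\theta)\}^{-1}$.

**Model $\xi$.** We have $y_i=x_i^\top\beta+\varepsilon_i$ for a fixed $\beta$. The errors are mutually independent, and independent of the arrival times and $\mathcal S_B$ taken together. They have mean zero, uniformly bounded fourth moments, and variances $\sigma_i^2=x_i^\top\gamma$ bounded away from zero.

Model $q$ says that the pool of volunteers follows the model of Chen, Li and Wu (2020) and is screened in random order. A vendor can enforce this order by attaching a uniform random number to each panel member. Model $\xi$ includes the case of constant variance. It requires neither logistic volunteering nor random order.

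### 2.2 Existing Approaches

Smith (1983) examined when quota selection can be ignored in model-based inference. Deville (1991) studied marginal quotas through a prediction model, and also by modelling the sample as a random sample restricted to meet the quotas. The following example shows that sequential selection behaves differently from such restricted sampling.

Two binary variables divide the population into four equal cells, $00$, $01$, $10$ and $11$. Let $x$ consist of an intercept and the two variables. Suppose model $q$ holds with volunteering probabilities $1/2$, $1/4$, $1/4$ and $1/10$, whose logits are additive. Give each of the four marginal categories the quota $N/40$.

By the law of large numbers, the two categories labelled 0 close at times converging to $2/15$. Only cell $11$ is then eligible, and the remaining quotas fill at a time converging to $2/3$. The sample proportions of the four cells converge to
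$$
(1/3,\ 1/6,\ 1/6,\ 1/3).
$$
In contrast, conditioning an independent logistic sample on these margins would cancel the main effects and give equal limiting proportions.

Let $y$ indicate that the two variables agree, so that $\mu_y=1/2$. Since the sample margins match the population, the fitted logistic propensity score converges to a constant. The weighted, linear regression and doubly robust estimators of Chen, Li and Wu (2020) therefore all converge to $2/3$. Without quotas, the weighted and doubly robust estimators would have been consistent. The quotas create the bias, and the three estimators agree despite it.

Poststratification on the four cells would repair this example. That remedy is unavailable when the cross-classification of the quota variables has more cells than there are respondents.

## 3. DOUBLY ROBUST INFERENTIAL PROCEDURES

### 3.1 Weights Based on Closing Times

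Suppose first that the $F_i$ are known, as they are when a complete list is screened in random order. Define
$$
W_i=\frac{I(T_i<\tau_i)}{F_i(\tau_i)},\qquad
\hat\mu_{IPW}=\frac1N\sum_iW_iy_i,\qquad
v_{IPW}=\frac1{N^2}\sum_iW_i(W_i-1)y_i^2 . \tag{3.1}
$$
Only sampled units have positive weights. Because the inequality is strict, a respondent who fills a quota receives weight zero. Call a set $M\subset\mathcal U$ *slack* if $|M\cap Q_g|<n_g$ for every $g$.

**Theorem 1.** *Under **A1**, for every quota system and every $M\subset\mathcal U$,*
$$
E\prod_{i\in M}W_i=I(M\text{ is slack}). \tag{3.2}
$$
*For fixed responses, the following hold in finite samples.*

*(a) If all $n_g\ge2$, then $E(\hat\mu_{IPW})=\mu_y$.*

*(b) If all $n_g\ge3$ and all $E(W_i^2)$ are finite, then the $W_i$ are uncorrelated and $E(v_{IPW})=Var(\hat\mu_{IPW})$.*

*(c) If all $y_i\ge0$, then for any fixed $z>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
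$$
\mu_y\ge\frac1{Nz}\Big\{\sum_i\log(1+zW_iy_i)-\log(1/\alpha)\Big\}.
$$

Thus the familiar variance estimator for Poisson sampling is exactly unbiased, and no joint inclusion probabilities are needed. For responses in $[0,1]$, applying (c) to $1-y$ gives an upper confidence bound.

For a single quota, (3.1) is the estimator used in priority and bottom-$k$ sampling (Duffield, Lund and Thorup 2007; Cohen and Kaplan 2008). Ting (2022) identified a general property of random thresholds, called substitutability, that yields product identities such as (3.2). The proof of Theorem 1 follows this idea. Its additional step is to establish the property for closing times under arbitrary overlap.

### 3.2 Asymptotic Behaviour of the Weighted Estimator

Consider a sequence of populations and quota systems with a nominal sample size $n\to\infty$. For a uniformly bounded non-random array $u_i$, put
$$
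Z_N=\frac{\sqrt n}{N}\sum_i(W_i-1)u_i,\qquad
V_N=\frac n{N^2}\sum_iW_i(W_i-1)u_i^2 . \tag{3.3}
$$
For $u_i=y_i$, these are the scaled error and variance estimator of $\hat\mu_{IPW}$.

Let $K$ bound the number of groups containing any one unit. Conditions **C1** and **C2** in the Appendix require arrival densities of order $n/N$, at most $n$ quotas, and $K\le n^{1/10}$. Each quota must be at least $5K$ and at least a fixed fraction of its proportional allocation.

**Theorem 2.** *Under **A1**, **C1** and **C2**, the sequence $(Z_N,V_N)$ is tight, and every subsequential limit $(Z,V)$ in distribution satisfies*
$$
E\exp(\lambda Z-\lambda^2V/2)=1\qquad\text{for all }\lambda\in\mathbb C. \tag{3.4}
$$

No convergence of the closing times is assumed, and $V$ may be random. If $V$ is constant, (3.4) says that $Z\sim N(0,V)$. Otherwise it still gives the tail bounds used in Section 4.2.

### 3.3 Doubly Robust Estimator

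When the $F_i$ are unknown, let $D_i=I(T_i<\tau_i)/\tau_i$, and let $\hat\theta$ solve
$$
\sum_{i\in\mathcal S_A}\frac{D_i\,x_i}{\pi(x_i,\theta)}=\sum_{i\in\mathcal S_B}d_i^Bx_i . \tag{3.5}
$$
The proposed weights and estimator are
$$
\hat w_i=\frac{D_i}{\pi(x_i,\hat\theta)},\qquad
\hat\mu_{DR}=\frac1N\sum_{i\in\mathcal S_A}\hat w_iy_i . \tag{3.6}
$$
Without quotas, $D_i=1$ on $\mathcal S_A$. Then (3.6) is the estimator of Kim and Haziza (2014), as adapted by Chen, Li and Wu (2020), with a linear outcome model.

**Theorem 3.** *Suppose **A1** and **C1**–**C4** hold, together with either model $q$ or model $\xi$. Then (3.5) has a unique solution with probability tending to one, and $\hat\mu_{DR}-\mu_y=O_p(n^{-1/2})$. Under model $q$,*
$$
\hat\mu_{DR}-\mu_y=\frac1N\sum_i(W_i-1)(y_i-x_i^\top b)+\frac1N b^\top(\hat X-X)+O_p(n^{-1}), \tag{3.7}
$$
*where $\pi_i=\pi(x_i,\theta_0)$ and $b=\{\sum_i(1-\pi_i)x_ix_i^\top\}^{-1}\sum_i(1-\pi_i)x_iy_i$.*

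The remainder does not grow with the number of quotas, although the weights depend on all $L$ random closing times.

## 4. VARIANCE ESTIMATION

### 4.1 Validity of the Normal Approximation

Consider the following two restrictions on the quota system.

**S1** $L\le a\log_2n$ for a fixed $a<1/2$.

**S2** $K\le2$ and $L=o(n)$.

The first covers any fixed number of quotas, including cases where limiting closing times coincide. The second covers two quota variables with many categories.

**Theorem 4.** *(a) Under **A1**, **C1**, **C2** and either **S1** or **S2**, every limit $V$ in Theorem 2 is constant, and $Z\sim N(0,V)$.*

*(b) There are quota systems satisfying **A1**, **C1** and **C2**, with $F_i(t)=t$, $K=3$ and $L\le\log_2n$, that have both of the following properties.*

- *For some $u_i\in\{-1,0,1\}$, the ratio $Z_N/\sqrt{V_N}$ does not converge to $N(0,1)$.*
- *For some $y_i\in\{0,1\}$, the Horvitz–Thompson estimator $N^{-1}\sum_{i\in\mathcal S_A}y_i/P(i\in\mathcal S_A)$ is inconsistent.*

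Hence the bound on $L$ in **S1** is best possible within a factor of two, and the bound on $K$ in **S2** cannot be raised. In the systems of part (b), $\hat\mu_{IPW}$ remains unbiased and root-$n$ consistent by Theorems 1 and 2.

### 4.2 Doubly Robust Variance Estimator and Confidence Intervals

Let $\hat\beta$ be the weighted least squares coefficient of $y$ on $x$ in $\mathcal S_A$, with weights $\hat w_i-D_i$. Let $\hat\Gamma/n$ be the design-based estimator of the covariance matrix of $\hat X/N$. Define
$$
v=\frac1{N^2}\sum_{i\in\mathcal S_A}\hat w_i(\hat w_i-1)(y_i-x_i^\top\hat\beta)^2+\frac1n\hat\beta^\top\hat\Gamma\hat\beta .
$$
Let $v_0$ be a non-random planning value for the variance, with $nv_0$ converging to a positive constant. It need not be accurate. Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile, and put $k_\alpha=\{2\log(2/\alpha)\}^{1/2}$. Consider the intervals
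$$
CI_1:\ \hat\mu_{DR}\pm k_\alpha\frac{v+v_0}{2\sqrt{v_0}},\qquad\qquad
CI_2:\ \hat\mu_{DR}\pm z_{\alpha/2}\sqrt v .
$$

**Theorem 5.** *Suppose **A1** and **C1**–**C4** hold.*

*(a) Under either model $q$ or model $\xi$, the interval $CI_1$ has length $O_p(n^{-1/2})$, and $\liminf P(\mu_y\in CI_1)\ge1-\alpha$.*

*(b) Under model $\xi$, $P(\mu_y\in CI_2)\to1-\alpha$. The same holds under model $q$ if **S1** or **S2** holds and $N^{-1}\sum_i(y_i-x_i^\top b)^2$ is bounded away from zero.*

At the 95% level, with $v=v_0$, the first interval uses the multiplier 2.72 in place of 1.96. Its derivation from (3.4) is a standard self-normalization argument (de la Peña, Lai and Shao 2009).

## 5. ADDITIONAL REMARKS

The results suggest that vendors should screen volunteers in random order and report when each quota closes. If they do, the quotas can be corrected for without any further selection model. The variables defining them may be related to the response in any way, and they need not be available in the reference survey.

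The assumptions about who volunteers remain, and closing times do not correct for volunteering that depends on the response given $x$. If the order is determined by response speed, Theorems 1, 2 and 4 still apply when the $F_i$ are known. The guarantees for $\hat\mu_{DR}$ then rest on model $\xi$. We have not treated nonlinear outcome models, estimated models for response speed, or quotas that are revised during fieldwork. The finite-sample coverage of the two intervals also remains to be studied.

## APPENDIX

### A.1 Regularity Conditions

Let $f=n/N$, and let $c_1\le c_2$ be fixed positive constants.

**C1** Each $F_i$ has a density on $[0,1]$ with values in $[c_1f,c_2f]$.

**C2** We have $1\le L\le n$, $1\le K\le n^{1/10}$, and $n_g\ge\max(5K,\ c_1f|Q_g|)$ for every $g$.

**C3** The $x_i$ have fixed dimension and first component 1, and are uniformly bounded. The smallest eigenvalue of $N^{-1}\sum_ix_ix_i^\top$ is at least $c_1$. Also, $F_i(t)\le(1-c_1)t$ for all $i$ and $t$.

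**C4** The sample $\mathcal S_B$ is independent of the arrival times. The vector $Z_B=\sqrt n(\hat X-X)/N$ converges in distribution to $N(0,\Gamma)$, and the nonnegative definite matrix $\hat\Gamma$ converges in probability to $\Gamma$.

Condition **C1** implies $f\le1/c_1$ and permits $f\to0$, so $\theta_0$ may depend on $N$. A survey without quotas corresponds to a single empty group. Known population totals correspond to $\Gamma=0$. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

### A.2 Proof of Theorem 1

Almost surely, the finite arrival times are distinct and lie in $(0,1)$. For $t\in[0,1]^L$, let $\tau_i(t)=\min\{t_g:i\in Q_g\}$ and $A(t)=\{i:T_i\le\tau_i(t)\}$. Call $t$ a *solution* if each $g$ satisfies one of the following:

- $|A(t)\cap Q_g|<n_g$ and $t_g=1$;
- $|A(t)\cap Q_g|=n_g$ and $t_g$ is the latest arrival time in $A(t)\cap Q_g$.

The vector of closing times is a solution. To see that it is the only one, take any solution and induct on the order of arrival. If a volunteer is in $A(t)$, each of its groups has fewer than $n_g$ earlier members of $A(t)$, so it is accepted. A volunteer outside $A(t)$ belongs to a group whose $n_g$ members in $A(t)$ arrived earlier, so it is rejected. Thus $A(t)=\mathcal S_A$, which determines $t$.

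From now on, $t$ denotes the closing times. For slack $M$, let $t^M$ be the closing times of the reduced survey on $\mathcal U\setminus M$ with quotas $n_g-|M\cap Q_g|$, and put $\tau_i^M=\tau_i(t^M)$. We claim that
$$
\{T_i<\tau_i\ \text{for all } i\in M\}=\{M\text{ is slack and }T_i<\tau_i^M\ \text{for all } i\in M\},
$$
and that $t=t^M$ on this event.

On the left-hand event, all members of $M$ are accepted and none fills a group. Hence $M$ is slack, and deleting $M$ shows that $t$ is a solution for the reduced survey. On the right-hand event, adding $M$ to the reduced sample restores the original counts and does not change the latest arrival in any full group. Hence $t^M$ is a solution for the original survey. Uniqueness proves the claim.

The vector $t^M$ has positive entries and is independent of $(T_i)_{i\in M}$. Conditioning on it gives, for every nonnegative measurable $\phi$,
$$
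E\Big\{\phi(t)\prod_{i\in M}W_i\Big\}=
\begin{cases}E\phi(t^M),&M\text{ slack},\\ 0,&\text{otherwise}.\end{cases} \tag{A.1}
$$
Taking $\phi=1$ proves (3.2). Sets of size one and two give (a) and (b). For (c), expand the product to obtain
$$
E\prod_i(1+zW_iy_i)\le\prod_i(1+zy_i)\le e^{zN\mu_y},
$$
and apply Markov's inequality. ∎

### A.3 Proof of Theorem 2

We use the product method of McLeish (1974). In place of a martingale property, we use (A.1) and inclusion–exclusion under a complex measure. The latter is in the spirit of the complex-weight expansions associated with the Lovász local lemma (Scott and Sokal 2005).

*Step 1: Moments.* Put $B=2ec_2/c_1$. For $k\ge n_g-1$, a union bound and **C1**–**C2** give
$$
P(\text{at least }k\text{ members of }Q_g\text{ arrive by time }s)\le\frac{(c_2f|Q_g|s)^k}{k!}\le(Bs)^k. \tag{A.2}
$$
For $s<1$, the event $\tau_i^{\{i\}}\le s$ requires $n_g-1\ge4K$ arrivals in one of at most $K$ groups. Its probability is therefore at most $\min\{1,(2Bs)^4\}$. Applying (A.1) with $M=\{i\}$ yields
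$$
E(W_i^2)\le C/f,\qquad E\{W_i^2I(\tau_i<h)\}\le Ch^3/f\quad(0<h<1). \tag{A.3}
$$
Since the $W_i$ are uncorrelated, every bounded non-random array satisfies
$$
N^{-1}\sum_i(W_i-1)u_i=O_p(n^{-1/2}). \tag{A.4}
$$
Also $V_N\ge0$ and $E(V_N)\le C$. This proves tightness.

Write $Y_i=\sqrt n\,u_i(W_i-1)/N$ and $R=\sum_iY_i^2$. By (A.4), $R-V_N=o_p(1)$. Let $s_0=n^{-1/3}$ and $\mathcal E=\{\min_gt_g>s_0\}$, and define
$$
P_\lambda=I(\mathcal E)\prod_i(1+\lambda Y_i).
$$

*Step 2: $E(P_\lambda)\to1$ for each fixed complex $\lambda$.* Put $z_i=\lambda\sqrt n\,u_i/N$. No group in the reduced survey closes by time $s_0$ exactly when $M\cup\{j:T_j\le s_0\}$ is slack. Expanding $\prod_i(1-z_i+z_iW_i)$ and using (A.1), we obtain
$$
E(P_\lambda)=\sum_M\prod_{i\in M}z_i\prod_{i\notin M}(1-z_i)\,
P\big(M\cup\{j:T_j\le s_0\}\text{ is slack}\big).
$$
The right side equals $\nu(\text{slack sets})$, where $\nu$ is the complex product measure on subsets of $\mathcal U$ that includes $i$ with mass
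$$
\rho_i=z_i+(1-z_i)F_i(s_0)
$$
and excludes it with mass $1-\rho_i$. Since $|\rho_i|\le Cfn^{-1/3}$, we have $\sum_{i\in Q_g}|\rho_i|\le\epsilon n_g$ with $\epsilon=Cn^{-1/3}$. For large $n$, $e^2K\epsilon<1$.

For a set $J$ of groups, let $Q_J=\bigcup_{g\in J}Q_g$ and $n_J=\sum_{g\in J}n_g$. Let $\mathcal B_J$ consist of the sets $M$ with $|M\cap Q_g|\ge n_g$ for all $g\in J$. Every such set has $|M\cap Q_J|\ge n_J/K$, so
$$
I(M\in\mathcal B_J)\le(K\epsilon)^{n_J/K-|M\cap Q_J|}.
$$
The coordinates outside $Q_J$ do not affect $\mathcal B_J$, and each has total mass one. Summing them out before taking absolute values gives
$$
|\nu(\mathcal B_J)|\le(K\epsilon)^{n_J/K}\prod_{i\in Q_J}\Big(|1-\rho_i|+\frac{|\rho_i|}{K\epsilon}\Big)
\le(e^2K\epsilon)^{n_J/K}\le(e^2K\epsilon)^{5|J|}.
$$
By inclusion–exclusion,
$$
|E(P_\lambda)-1|\le\{1+(e^2K\epsilon)^5\}^L-1=O(n^{-1/6}).
$$
In particular, $\lambda=0$ gives $P(\mathcal E)\to1$.

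*Step 3: $E\{I(\mathcal E)e^{aR}\}=O(1)$ for each fixed $a>0$.* Let $n_V$ be the number of volunteers. Let $\zeta_g$ be the time of the $n_g$th arrival in $Q_g$, or $\infty$ if there is none. Put
$$
h_0=(2eB)^{-1},\qquad G_g=\max(\zeta_g,s_0)^{-2}I(\zeta_g<h_0).
$$
A full group has $t_g\ge\zeta_g$ and exactly $n_g$ accepted members. Separating the units according to whether $\tau_i\ge h_0$, we find that on $\mathcal E$,
$$
R\le C\Big(1+\frac{n_V}n+\frac1n\sum_gn_gG_g\Big). \tag{A.5}
$$
Independence gives $E(e^{an_V/n})=O(1)$.

Integrating (A.2) gives $E(G_g)\le2h_0^{-2}(2e)^{-n_g}$. For large $n$ we have $aKG_g/n\le1$. The inequality $e^x-1\le xe^x$ then gives
$$
E\exp(aKn_gG_g/n)\le1+\frac{aK}n\,n_ge^{n_g}E(G_g)\le1+\frac{CaK}n .
$$
We use the following inequality of Finner (1992). If $\phi_g\ge0$ are functions of independent variables, and each variable enters at most $K$ of them, then $E\prod_g\phi_g\le\prod_g(E\phi_g^K)^{1/K}$. Since $G_g$ depends only on arrivals in $Q_g$,
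$$
E\exp\Big(\frac an\sum_gn_gG_g\Big)\le e^{CaL/n}=O(1).
$$
The claim follows from (A.5) and the Cauchy–Schwarz inequality.

*Step 4: Passage to the limit.* On $\mathcal E$, we have $\max_i|Y_i|\le Cn^{-1/6}$. Hence, for large $n$,
$$
P_\lambda=I(\mathcal E)\exp\{\lambda Z_N-\lambda^2R/2+O(n^{-1/6}R)\}.
$$
It follows that $P_{4\operatorname{Re}\lambda}\ge0$ and $|P_\lambda|^4\le P_{4\operatorname{Re}\lambda}\,e^{CR}$. By Steps 2 and 3,
$$
E|P_\lambda|^2\le\{E(P_{4\operatorname{Re}\lambda})\}^{1/2}\,[E\{I(\mathcal E)e^{CR}\}]^{1/2}=O(1).
$$
Thus $P_\lambda$ is uniformly integrable. Along a subsequence on which $(Z_N,V_N)$ converges, $P_\lambda$ converges in distribution to $\exp(\lambda Z-\lambda^2V/2)$. Step 2 now proves (3.4). ∎

### A.4 Proof of Theorem 3

Let $p_i=F_i(\tau_i)/\tau_i$. Then $D_i=W_ip_i$, $c_1\le p_i/f\le c_2$ and $p_i\le1-c_1$. Define the convex function
$$
\Phi(\theta)=\frac1N\sum_iW_i\{p_ie^{-x_i^\top\theta}+(1-p_i)x_i^\top\theta\}.
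$$
Equation (3.5) is $\nabla\Phi(\theta)=U$, where $U=N^{-1}(\sum_iW_ix_i-\hat X)$. By (A.4) and **C4**, $U=O_p(n^{-1/2})$.

With probability tending to one, $N^{-1}\sum_iW_i\le2$ and the smallest eigenvalue of $N^{-1}\sum_iW_ix_ix_i^\top$ is at least $c_1/2$. Work on this event. Let $\vartheta$ be $\theta$ with $\log f$ subtracted from its intercept. Up to a term free of $\vartheta$, the expression in braces is
$$
(p_i/f)e^{-x_i^\top\vartheta}+(1-p_i)x_i^\top\vartheta\ \ge\ c|x_i^\top\vartheta|-C,
$$
and its value at $\vartheta=0$ is at most $c_2$. Boundedness of the $x_i$ and the eigenvalue bound imply $N^{-1}\sum_iW_i|x_i^\top\vartheta|\ge c\|\vartheta\|$.

Consequently $\Phi$ is strictly convex and has a minimizer $\theta^*$ with $\|\vartheta^*\|\le C$. This minimizer is a function of the arrival times alone. On a unit ball around it, the Hessian has eigenvalues in $[c,C]$ and the third derivatives are bounded. Hence, with probability tending to one, $\hat\theta$ exists and is unique, and
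$$
\hat\theta-\theta^*=\{\nabla^2\Phi(\theta^*)\}^{-1}U+O_p(n^{-1}).
$$
Writing $w_i^*=D_i/\pi(x_i,\theta^*)$, we have, uniformly in $i$,
$$
\hat w_i=w_i^*\{1+O_p(n^{-1/2})\},\qquad cW_i\le w_i^*-D_i\le w_i^*\le CW_i . \tag{A.6}
$$

Under model $q$, $p_i=\pi_i$ and each summand of $\Phi$ has zero gradient at $\theta_0$. Thus $\theta^*=\theta_0$, and
$$
\hat w_i=W_i\{1-(1-\pi_i)x_i^\top(\hat\theta-\theta_0)+O_p(n^{-1})\}.
$$
Apply (A.4) to $(1-\pi_i)x_ix_i^\top$ and $(1-\pi_i)x_iy_i$. This gives $\hat\mu_{DR}=N^{-1}\sum_iW_iy_i-b^\top U+O_p(n^{-1})$, which is (3.7). Since $b$ is bounded, the rate follows.

Under model $\xi$, equation (3.5) gives the exact identity
$$
\sqrt n(\hat\mu_{DR}-\mu_y)=\frac{\sqrt n}N\sum_i(\hat w_i-1)\varepsilon_i+\beta^\top Z_B . \tag{A.7}
$$
Given the arrival times and $\mathcal S_B$, the first term has mean zero. Its conditional variance is $O_p(1)$ by (A.3) and (A.6). ∎

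### A.5 Proof of Theorem 4

**Part (a).** We compare two independent runs of the survey, marking the second with a tilde. It suffices to show that $V_N-\tilde V_N=o_p(1)$, because this forces every limit of $V_N$ to be constant.

*Step 1: A uniform bound.* Put $r_n=\{nL\log(en/L)\}^{1/2}$. Consider at most $2^L$ non-random arrays of functions $a_i(t)$ that are uniformly bounded and uniformly Lipschitz in the maximum norm. We claim that, simultaneously for these arrays,
$$
\sup_{t\in[0,1]^L}\Big|\sum_ia_i(t)\big[I\{T_i\le\tau_i(t)\}-F_i\{\tau_i(t)\}\big]\Big|=O_p(r_n), \tag{A.8}
$$
and likewise with a strict inequality in the indicator.

Take a grid of mesh $\eta=1/\lceil\sqrt{n/L}\,\rceil$. Let $t^-$ and $t^+$ be the lower and upper corners of a grid cube containing $t$. Replacing $t$ by $t^-$ changes the sum by at most a constant times
$$
\eta(n_V+n)+\#\{i:\tau_i(t^-)\le T_i\le\tau_i(t^+)\}.
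$$
The last count has mean $O(\eta n)=O(r_n)$. By Bernstein's inequality, each such count, and each sum at a grid point, deviates from its mean by more than $x$ with probability at most $2\exp\{-cx^2/(n+x)\}$. There are at most $\exp\{CL\log(en/L)\}$ of these quantities, and $r_n\le n$. A union bound proves (A.8).

*Step 2: Comparison of the runs.* Define
$$
\Delta_g(s)=\sum_{i\in Q_g}\{F_i(s\wedge\tau_i)-F_i(s\wedge\tilde\tau_i)\},\qquad
d(s)=\sum_i|F_i(s\wedge\tau_i)-F_i(s\wedge\tilde\tau_i)|.
$$
We show that $d(1)=o_p(n)$.

Let $\epsilon_g$ be the sum, over the two runs, of $\big||\mathcal S_A\cap Q_g|-\sum_{i\in Q_g}F_i(\tau_i)\big|$. Applying (A.8) to group indicators gives $\max_g\epsilon_g=O_p(r_n)$. When $K\le2$, applying it to the arrays $\sum_g\pm I(i\in Q_g)$ gives $\sum_g\epsilon_g=O_p(r_n)$.

Put $s_g=t_g\wedge\tilde t_g$ and $H_g=|\Delta_g(1)-\Delta_g(s_g)|$. If $\tilde t_g<t_g$, then $Q_g$ is full in the second run, so
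$$
\Delta_g\text{ is nondecreasing on }[s_g,1],\qquad\Delta_g(1)\le\epsilon_g. \tag{A.9}
$$
If $t_g<\tilde t_g$, the same holds for $-\Delta_g$. If the two times are equal, then $H_g=0$.

Assign each unit with $\tau_i\ne\tilde\tau_i$ to a group that ends its eligibility in the run where eligibility ends earlier. For this group $s_g=\tau_i\wedge\tilde\tau_i$, and the unit contributes $|F_i(\tau_i)-F_i(\tilde\tau_i)|$ to $H_g$. Together with (A.9), this gives
$$
d(s)\le\sum_{g:\,s_g<s}H_g,\qquad H_g\le\epsilon_g+d(s_g). \tag{A.10}
$$
Under **S1**, induction in increasing order of $s_g$ yields
$$
d(1)\le2^L\max_g\epsilon_g=O_p(n^{a+1/2}\log n)=o_p(n).
$$

Under **S2**, we use a continuous version of the alternating-path argument for greedy matchings. For almost every $s$,
$$
\frac d{ds}\sum_g|\Delta_g(s)|=\sum_iF_i'(s)\{I(s<\tau_i)-I(s<\tilde\tau_i)\}\sum_{g:\,i\in Q_g}\operatorname{sgn}\Delta_g(s).
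$$
Consider a unit with $\tilde\tau_i<s<\tau_i$, assigned to $g$. It belongs to at most one other group, so its term is at most $2F_i'(s)I\{\Delta_g(s)\ge0\}$. The terms assigned to $g$ therefore sum to at most $2\Delta_g'(s)I\{s>s_g,\ \Delta_g(s)\ge0\}$. By (A.9), the integral of this expression is at most $2\epsilon_g$. The opposite case is symmetric. Hence
$$
\sup_s\sum_g|\Delta_g(s)|\le2\sum_g\epsilon_g=o_p(n).
$$
Fix an integer $k$ and round each $s_g$ up to a multiple of $1/k$. This changes $\Delta_g(s_g)$ by at most $c_2f|Q_g|/k$. Since $\sum_g|Q_g|\le2N$,
$$
d(1)\le\sum_gH_g\le\frac{2c_2n}k+(k+1)\sup_s\sum_g|\Delta_g(s)|.
$$
Letting $n\to\infty$ and then $k\to\infty$ proves that $d(1)=o_p(n)$.

*Step 3: The variance estimator.* By (A.4), $nN^{-2}\sum_iu_i^2W_i$ is non-random up to $o_p(1)$. The other part of $V_N$ is
$$
\frac1n\sum_i\frac{u_i^2f^2}{F_i(\tau_i)^2}\,I(T_i<\tau_i).
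$$
By (A.3), replacing $\tau_i$ in the denominator by $\tau_i\vee h$ causes an error with expectation $O(h^3)$. For fixed $h$, (A.8) allows us to replace the indicator by $F_i(\tau_i)$ with error $o_p(1)$. Each resulting summand is a Lipschitz function of $F_i(\tau_i)$ with constant $Ch^{-2}$. The expressions for the two runs thus differ by at most $Cd(1)/(nh^2)=o_p(1)$. Letting $h\to0$ proves (a).

**Part (b).** Fix a large integer $\kappa$, let $J\to\infty$ through even values, and put $m=\kappa^24^J$ and $r_j=(3/4)^{J-j}$. The population consists of disjoint cells $U_0,U_0'$ of size $m$, and $U_j,U_j'$ of size $mr_j$ for $1\le j\le J$. Thus $4m\le N\le10m$. Take $n=N$ and $F_i(t)=t$.

Set $k_0=m/4$ and $k_j=\lfloor mr_j(1+r_j)/4\rfloor$ for $j\ge1$. Impose the following quotas.

| Groups | Quota for each group |
|---|---|
| $U_0\cup U_0'$ | $2k_0$ |
| $U_0\cup U_1$ and $U_0\cup U_1'$ | $k_0+k_1$ |
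| $U_{j-1}\cup U_{j-1}'\cup U_j$ and $U_{j-1}\cup U_{j-1}'\cup U_j'$, for $2\le j\le J$ | $2k_{j-1}+k_j$ |

Then $K=3$ and $L=2J+1\le\log_2n$. Conditions **C1** and **C2** hold for large $J$ with $c_1=1/5$ and $c_2=1$.

Let $t_0$ be the time of the $(2k_0)$th arrival in $U_0\cup U_0'$, and let $k_0+\delta$ be the number of these arrivals from $U_0$. Then $t_0=1/4+O_p(2^{-J})$. By the hypergeometric central limit theorem, $\zeta_n=\delta/\sqrt{3m/32}$ converges to a standard normal variable $\zeta$. Define
$$
A_j=k_j-(-2)^{j-1}\delta,\qquad b_0=\sqrt{3/128}.
$$
On the event $|\zeta_n|\le\kappa/10$,
$$
\frac{|A_j-k_j|}{mr_j}=\frac{b_0|\zeta_n|}\kappa\Big(\frac23\Big)^{J-j}\le0.016\,r_j .
$$
On this event, let $t_j$ and $t_j'$ be the $A_j$th arrival times in $U_j$ and $U_j'$.

Since $mr_j^3\ge(27/16)^J$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with probability tending to one, the empirical distribution functions in $U_j$ and $U_j'$ are within $r_j/100$ of the uniform one for all $j\ge1$. Then $t_j$ and $t_j'$ lie within $r_j/32$ of $(1+r_j)/4$. These intervals are disjoint and increase with $j$. They also lie above $t_0$ with probability tending to one. The counts $A_j$ fill all the quotas exactly. Hence these times form a solution in the sense of Section A.2, and they are the closing times.

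Thus, on $|\zeta_n|\le\kappa/10$ and outside an event of vanishing probability, the accepted fraction of $U_J$ is
$$
A_J/m=s(\zeta_n),\qquad s(z)=1/2+b_0z/\kappa .
$$
Take $y_i=I(i\in U_J)$. By symmetry, the true inclusion probabilities are equal within $U_J$. The Horvitz–Thompson estimator is therefore the accepted fraction multiplied by a non-random number that is at least $1/10$. It cannot concentrate around any non-random sequence, so it is inconsistent.

Next take $u_i=1$ on $U_0\cup U_J$, $u_i=-1$ on $U_0'$, and $u_i=0$ elsewhere. On the same event,
$$
\frac1{\sqrt m}\sum_i(W_i-1)u_i=\sqrt6\,\zeta_n+\frac{(A_J-1)/t_J-m}{\sqrt m}+o_p(1),
$$
$$
\frac1m\sum_iW_i(W_i-1)u_i^2=5+\frac1{s(\zeta_n)}+o_p(1).
$$
Given $\delta$, the time $t_J$ is a central order statistic of $m$ independent uniform variables. The second term in the first display is therefore conditionally asymptotically normal with mean zero.

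Suppose that $Z_N/\sqrt{V_N}$ converges to $N(0,1)$, and let $(T,\zeta)$ be a joint subsequential limit of this ratio and $\zeta_n$. Then
$$
E\{T\,I(|\zeta|<\kappa/10)\}
=E\Big[\frac{\sqrt6\,\zeta}{\{5+1/s(\zeta)\}^{1/2}}\,I(|\zeta|<\kappa/10)\Big]\ge\frac c\kappa ,
$$
with $c$ independent of $\kappa\ge10$. The inequality holds because $\zeta$ is symmetric and $(5+1/s)^{-1/2}$ has derivative bounded below by a positive constant on $[0.48,0.52]$. On the other hand, $E(T)=0$ and $E(T^2)=1$ bound the left side by $P(|\zeta|\ge\kappa/10)^{1/2}\le\sqrt2\,e^{-\kappa^2/400}$. This is a contradiction for large $\kappa$. ∎

### A.6 Proof of Theorem 5

*Model $q$.* Take $u_i=y_i-x_i^\top b$ in (3.3). By (A.3), (A.4) and (A.6), we have $\hat\beta-b=o_p(1)$ and
$$
nv=V_N+b^\top\Gamma b+o_p(1).
$$
Pass to a subsequence on which $b$ and $(Z_N,V_N)$ converge. By (3.7), the pair $(\sqrt n(\hat\mu_{DR}-\mu_y),\,nv)$ converges to some $(Z',V')$. Theorem 2 and the independence in **C4** give $E\exp(\lambda Z'-\lambda^2V'/2)=1$.

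Let $V_0=\lim nv_0$ and $\lambda=\pm k_\alpha/\sqrt{V_0}$. Markov's inequality gives
$$
P\Big(|Z'|\ge k_\alpha\frac{V'+V_0}{2\sqrt{V_0}}\Big)\le2e^{-k_\alpha^2/2}=\alpha .
$$
The portmanteau theorem proves the coverage statement in (a). The length statement follows from $nv=O_p(1)$.

If $W_i>0$, then $W_i-1\ge(1-\pi_i)/\pi_i\ge c/f$. Hence $V_N\ge cN^{-1}\sum_iW_iu_i^2$, which is bounded away from zero in probability under the assumption in (b). By Theorem 4(a), $V'$ is a positive constant and $Z'\sim N(0,V')$. This proves (b).

*Model $\xi$.* Put $V^*=nN^{-2}\sum_i(w_i^*-1)^2\sigma_i^2$. It is $O_p(1)$ and independent of $Z_B$. If $W_i>0$, then $D_i\ge1$ and $W_i\ge c/f$, so (A.6) gives $(w_i^*-1)^2\ge cW_i/f$. Thus $V^*$ is also bounded away from zero in probability.

Condition on the arrival times and $\mathcal S_B$. The squared coefficients of the $\varepsilon_i$ in (A.7) have sum $O_p(1)$. Their maximum is $o_p(1)$, by (A.6) and $P(\mathcal E)\to1$. The fourth moment bound then shows that the conditional characteristic function of the first term in (A.7) is $\exp(-\lambda^2V^*/2)+o_p(1)$, uniformly for bounded real $\lambda$. Together with **C4**, this gives
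$$
\frac{\sqrt n(\hat\mu_{DR}-\mu_y)}{(V^*+\beta^\top\Gamma\beta)^{1/2}}\ \to\ N(0,1)
$$
in distribution.

Conditional applications of Chebyshev's inequality give $\hat\beta-\beta=O_p(n^{-1/2})$ and
$$
nv=\frac n{N^2}\sum_i\hat w_i(\hat w_i-1)\sigma_i^2+\beta^\top\Gamma\beta+o_p(1).
$$
The first term differs from $nN^{-2}\sum_i(\hat w_i-1)^2\sigma_i^2=V^*+o_p(1)$ by
$$
\frac n{N^2}\sum_i(\hat w_i-1)\sigma_i^2=f\,\gamma^\top\frac{\hat X-X}N=o_p(1).
$$
Here we used (3.5) and the boundedness of $\gamma$, which follows from **C3** and the moment bound. This proves (b) and the length statement in (a). Finally, $k_\alpha\ge z_{\alpha/2}$ and $v+v_0\ge2\sqrt{vv_0}$, so $CI_1$ contains $CI_2$. This completes the proof of (a). ∎
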